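# The Bandwidth Cost of Departures in Open Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual averaging copes with agents that join and leave by forwarding every subgradient to everyone, so its messages grow with the population. We study what can be achieved with messages of $b$ bits. Suppose that information crosses the network in $\tau$ rounds and that a fraction $\rho$ of the agents leaves without notice during that time. We show that the vectors in a message need only account for the agents who leave. In dimension $d\ge1/\rho$, a coded form of dual averaging aggregates about $b/(\rho d)$ subgradients at a time, where forwarding gives $b/d$. A lower bound for arbitrary randomized algorithms shows that the resulting bandwidth term in the running loss is optimal up to subpolynomial factors.

## I. Introduction

In decentralized optimization, agents minimize the sum of their costs by exchanging messages with their neighbors. The network is *open* when its membership changes during the computation, as in volunteer computing. Gradient descent [2], subgradient methods [3] and ADMM [4] have been analyzed in this setting. Hsieh, Iutzeler, Malick and Mertikopoulos [1] showed that little structure is needed. If all information reaches everybody within $\tau$ rounds and the population size is stable, their dual averaging method DAERON has running loss $O(\sqrt{\tau/T})$, whatever the topology and the turnover.

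DAERON owes this robustness to keeping the agents' contributions separate. Adding vectors in transit would be much cheaper. However, partial sums that follow different routes overlap, and the agents who could repair the double counting may have left.

There are two classical remedies. Mass-preserving schemes [5]–[7] avoid overlaps, but require a sender to account for the mass it hands over. Duplicate-insensitive sketches [8], [9] have no such requirement. With $b$ bits in dimension $d$, however, their relative variance is about $d/b$, which is no better than forwarding $b/d$ sampled vectors.

This paper determines how much aggregation an open network permits. Let the population be of order $M$, and let at most $C=\rho M$ agents leave in any $\tau$ rounds.

- **Exact sums.** Messages of $\tilde O(M+Cd)$ bits suffice to sum all the agents' vectors in $\tilde O(\tau)$ rounds, including the vectors of those who leave (Theorem 1). Every deterministic protocol needs $\Omega(Cd)$ bits, however long it runs (Theorem 3).
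- **Running loss.** Let $R$ be the diameter of the domain, and let $G$ and $\sigma$ bound the global and local Lipschitz constants in quadratic mean. For $\rho d\ge1$, we obtain, up to logarithms, the running loss
$$R\sqrt{\frac\tau T}\left(G+\sigma\sqrt{\frac{\rho d}{b}}\right)$$
as soon as a message can hold polylogarithmically many vectors (Theorem 2). The second term matters when $G\le\sigma\sqrt\rho$. In that regime, for large enough $M$ and $T$, the bound is minimax optimal up to subpolynomial factors (Theorem 4).

The algorithm lets the network count each vector an uncontrolled number of times, and then feeds the error back. Over the reals, this iteration can diverge. In the 2-adic metric, an integer factor never enlarges an error, and an even factor at least halves it. The errors of the agents who stay therefore vanish, and those of the agents who leave can be decoded as erasures.

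The closest earlier results concern scalar sums on a fixed undirected graph with crashes [10], [11]. There the communication cost is governed by the number of failures per flooding time, and the inputs of crashed nodes may be dropped. Scalar lower bounds for directed graphs appear in [12]. For open systems, the lower bounds of [13] come from the speed of propagation rather than from message size. Compression in decentralized online learning with a fixed set of agents is studied in [14].

Several ingredients are borrowed. Our packets are a form of linear network coding [15], [16], and the feedback step is related to $p$-adic lifting [17]. Erasure codes were used for gradient sums in [18], with a data placement chosen in advance. The lower bounds use the idea of revealing the messages of all potential senders, from simultaneous-message complexity [19], together with standard tools of communication-constrained estimation [20], [21].

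Section II gives the model and Section III the algorithm. Sections IV and V prove the upper and lower bounds, and Section VI lists what remains open.

## II. An Open Network with Limited Bandwidth

### A. Model

At round $t=1,2,\dots$, a set $V_t$ of $M_t$ agents is active. Agent $i$ has a fixed convex cost $f_i:\mathbb R^d\to\mathbb R$. The common constraint set $X$ is closed and convex, with diameter at most $R$.

In each round, an active agent reads its incoming messages, outputs $x_{i,t}\in X$, computes $g_{i,t}\in\partial f_i(x_{i,t})$, and broadcasts one message of $b$ bits. As in [22], the sender does not know who will receive it: the network chooses the recipients in $V_{t+1}$. An agent that stays receives its own message, and each newcomer receives at least one message. Departures are unannounced, and a returning agent counts as new.

The network and the costs are fixed before the algorithm draws its random bits. Agents know the round number, the horizon $T$ and the constants in the assumptions, but nothing else about the network.

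**Assumption 1 (delays).** If $j\in V_s$, $i\in V_t$ and $t\ge s+\tau$, then a chain of receptions leads from $(j,s)$ to $(i,t)$.

**Assumption 2 (turnover).** We have $M\le M_t\le2M$. At most $C$ agents have their last round within any $\tau$ consecutive rounds, where $1\le C\le M$. We write $\rho=C/M$.

Assumption 1 is the bounded-delay hypothesis of [1], stated for the links.

### B. Performance measure

Let $F_t=\frac1{M_t}\sum_{i\in V_t}f_i$ be the instantaneous loss. For arbitrary reference agents $i_t\in V_t$, the running loss of [1] is
$$\mathrm{Loss}(T)=\frac{\sum_{t\le T}M_t\,[F_t(x_{i_t,t})-F_t(u^\star)]}{\sum_{t\le T}M_t},$$
where $u^\star$ minimizes $\sum_{t\le T}M_tF_t$ over $X$. Following [23], we distinguish local from global regularity.

**Assumption 3 (costs).** Each $f_i$ is $G_i$-Lipschitz and each $F_t$ is $\Gamma_t$-Lipschitz, with
$$\frac1{M_t}\sum_{i\in V_t}G_i^2\le\sigma^2\quad\text{for all }t,\qquad\frac1T\sum_{t\le T}\Gamma_t^2\le G^2 .$$

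One can always take $G=\sigma$. Aggregation is useful when the local subgradients largely cancel, so that $G\ll\sigma$.

## III. CODA: Coded Dual Averaging

### A. Packets

We compute in the ring $\mathcal R=\mathbb Z/2^L\mathbb Z$ and use the following fact twice.

$(\ast)$ *Let finitely many vectors $a_p$ over $\mathcal R$ each have an odd entry and a nonnegative weight. Then some 0/1 row vector $\alpha$ makes $\alpha a_p$ odd for a set of indices carrying at least half of the total weight.*

Indeed, a uniformly random $\alpha$ makes each $\alpha a_p$ odd with probability $1/2$. The method of conditional expectations finds a suitable $\alpha$ deterministically.

Consider a set $P$ of at most $k<2^L$ *items*. Each item $p$ has a distinct nonzero $L$-bit label, and an owner who knows its payload $u_p$, a vector over $\mathcal R$. A *packet* is a triple $(S,A,Y)$ such that

- $S\subseteq P$;
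- $A\in\mathcal R^{L\times S}$, and every column $A_p$ has an odd entry;
- $Y=\sum_{p\in S}A_p\otimes u_p$.

An owner *inserts* $p$ by creating the packet $(\{p\},e_1,e_1\otimes u_p)$.

Two packets can be *merged* even when their sets overlap. Extend both matrices to $S\cup S'$ by zero columns, then stack the matrices and stack $Y,Y'$. Every stacked column has an odd entry. Using $(\ast)$, choose $L$ row vectors in turn, each giving an odd product with at least half of the columns for which all earlier products were even. As $k<2^L$, every column eventually gets an odd product. Applying these $L$ rows to both stacks gives a packet for $S\cup S'$.

The procedure $\mathrm{Collect}(s)$ handles items inserted at or before round $s$. Through round $s+\tau$, every agent merges the packets that it receives or creates, and broadcasts the result. Afterwards it forwards the lexicographically smallest packet received.

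By Assumption 1, every packet broadcast in round $s+\tau$ covers all inserted items. By the same assumption, all agents of round $s+2\tau$ hold the same one of these packets.

### B. Summation with departures

Now let each item have a vector $v_p\in\mathcal R^d$, created at or before round $s$. Call an item an *orphan* if its owner is no longer active in round $s+10L\tau$. The protocol is designed for at most $c\ge1$ orphans, whose identities are not known in advance.

View the label of $p$ as a nonzero element $\gamma_p$ of the field $\mathbb F_{2^L}$. Let $\beta_p\in\{0,1\}^{cL}$ list the binary coordinates of $(\gamma_p,\gamma_p^2,\dots,\gamma_p^c)$. By the Vandermonde determinant, any $c$ or fewer of the $\beta_p$ are linearly independent modulo 2.

**Algorithm 1: coded summation**

1. *Backup.* Each item is inserted in the round of its creation, with payload $\beta_p\otimes v_p$. Let $(P,A^0,Y^0)$ be the result of $\mathrm{Collect}(s)$. Set
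$$D_p=A^0_p\otimes\beta_p,\qquad w_p=(v_p,\;D_p\otimes v_p),\qquad\pi_p=1,\qquad Z=0 .$$
2. *Feedback.* For $j=1,\dots,5L$:
   - The owners active in round $s+2j\tau$ insert their items with payloads $\pi_pw_p$. Let $(S,A,Y)$ be the result of $\mathrm{Collect}(s+2j\tau)$.
   - Apply $(\ast)$ to the columns of $A$ with weights $|\pi_p|_2$, obtaining $\alpha$.
   - Set $Z\leftarrow Z+\alpha Y$, and $\pi_p\leftarrow(1-\alpha A_p)\pi_p$ for $p\in S$.
3. *Decoding.* Write $Z=(Z',Z'')$ according to the two parts of $w_p$, and let $O$ be the set of items missing from the last $S$. Solve
$$\sum_{p\in O}D_p\otimes z_p=Y^0-Z''$$
and output $Z'+\sum_{p\in O}z_p$.

Here $|0|_2=0$, and $|x|_2=2^{-m}$ if $x\neq0$ and $2^m$ is the largest power of two dividing $x$. The variables $P,A^0,Y^0,\pi,Z$ are common to all agents. They are included in every message, so newcomers learn them.

### C. The optimization method

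For sufficiently large absolute constants $c_0,c_1$, set
$$L=\lceil c_0\log_2(2bT)\rceil,\qquad W=2\tau(5L+1),\qquad B=\Big\lfloor\frac b{c_1L^5d}\Big\rfloor,$$
$$k_0=\lceil\min(d,1/\rho)\rceil,\qquad q=\min\Big(1,\frac{k_0}{MW}\Big).$$
Cut time into blocks of $W$ rounds, and fix $x_1\in X$ and a learning rate $\eta>0$.

**Algorithm 2: CODA, block $j$**

1. Every agent plays $x_j=\Pi_X\big(x_1-\eta\sum_{j'\le j-2}\hat g_{j'}\big)$ throughout the block.
2. The agents run $B$ copies of Algorithm 1, with $s=jW$, $k=12Lk_0$ and $c=288L$.
3. In each copy, each pair $(i,t)$ of the block becomes an item independently with probability $q$. Its label is uniformly random. Its vector is $(d/\sigma)g_{i,t}$, with each entry rounded at random, without bias, to a neighboring integer.
4. The $B$ sums are read as integer vectors with entries in $(-2^{L-1},2^{L-1}]$. Their total, multiplied by $\sigma/(dBqMW)$, is $\hat g_j$.

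The estimate $\hat g_j$ is known by the end of block $j+1$. The cumulative integer total of the finished blocks is included in every message. If the protocol fails and a message would be too long, the agent sends a default string and plays $x_1$.

## IV. Analysis

### A. Exact sums

**Theorem 1.** *Let Assumption 1 hold. If there are at most $k<2^L$ items and at most $c$ orphans, Algorithm 1 gives $\sum_{p\in P}v_p$ to every agent of round $s+2\tau(5L+1)$. Its messages have $O(L^2k+L^4cd)$ bits.*

*In particular, let Assumption 2 hold, and let the agents of $V_1$ have distinct nonzero $L$-bit labels and vectors in $\mathcal R^d$. Their sum can be computed deterministically in $O(L\tau)$ rounds with $b=O(L^2M+L^5Cd)$.*

*Proof.* A feedback step adds $\sum_{p\in S}(\alpha A_p)\pi_pw_p$ to $Z$. It therefore preserves the identity
$$Z=\sum_{p\in P}(1-\pi_p)w_p.\tag{1}$$

Multiplication by $1-\alpha A_p$ never increases $|\pi_p|_2$, and at least halves it when $\alpha A_p$ is odd. By the choice of $\alpha$, each step multiplies $\sum_{p\in S}|\pi_p|_2$ by at most $3/4$. The set $S$ can only shrink between steps. After the last step, we thus have
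$$\sum_{p\in S}|\pi_p|_2\le(3/4)^{5L}\,2^L<2^{-L}.$$
Hence $\pi_p=0$ outside $O$, which is the set of orphans.

The backup gives $Y^0=\sum_{p\in P}D_p\otimes v_p$. By (1),
$$Y^0-Z''=\sum_{p\in O}D_p\otimes\pi_pv_p,\qquad\sum_{p\in P}v_p=Z'+\sum_{p\in O}\pi_pv_p .$$
It remains to show that the first identity determines the vectors $\pi_pv_p$.

Suppose that $\sum_{p\in O'}A^0_p\otimes\beta_p=0$ modulo 2 for some nonempty $O'\subseteq O$. These $\beta_p$ are independent modulo 2, so all entries of $A^0_p$ are even for each $p\in O'$. This contradicts the definition of a packet. The matrix $(D_p)_{p\in O}$ therefore has full column rank modulo 2. It has a square submatrix of order $|O|$ with odd determinant, which is invertible over $\mathcal R$. So the decoding step returns $z_p=\pi_pv_p$.

Labels and coefficients occupy $O(L^2k)$ bits. The largest array is the feedback array $Y$, which has $L(1+cL^2)d$ entries of $L$ bits. For the last claim, take $s=1$, $k=\min(2M,2^L-1)$ and $c=10LC$. ∎

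### B. Running loss

**Theorem 2.** *Let Assumptions 1–3 hold and let $b\ge c_1L^5d$. With a suitable constant learning rate, CODA uses $b$-bit messages and satisfies*
$$\mathbb E\,\mathrm{Loss}(T)=O\left(R\sqrt{\frac{L\tau}T}\left(G+L^{5/2}\sigma\sqrt{\frac{1+\rho d}b}\right)\right).\tag{2}$$
*If every $F_t$ is $H$-smooth, then $G$ may be replaced by any known $G_\star$ with $\frac1T\sum_t\|\nabla F_t(u^\star)\|^2\le G_\star^2$, at the cost of an additional $O(HR^2L\tau/T)$.*

*Proof.* Each copy of Algorithm 1 uses $O(L^5d)$ bits, and at most two blocks are processed at once. The cumulative total takes $O(Ld)$ bits. The messages therefore fit when $c_1$ is large enough.

*Ideal process.* First suppose that all sampled sums are delivered exactly. Define
$$\Phi_j=\frac1{MW}\sum_{t\in\text{block }j}M_tF_t,\qquad g_j=\frac1{MW}\sum_{t\in\text{block }j}\ \sum_{i\in V_t}g_{i,t}\in\partial\Phi_j(x_j),$$
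with the last block truncated at $T$. Assumptions 2 and 3 give $\sum_j\|g_j\|^2\le4TG^2/W$.

Conditionally on the earlier blocks, $\hat g_j$ has mean $g_j$. In a block of $w$ rounds, sampling and rounding contribute a total variance of at most
$$\frac wW\left(\frac{2\sigma^2(1-q)}{BqMW}+\frac{\sigma^2}{2dBqMW}\right)\le\frac wW\cdot\frac{3\sigma^2}{Bk_0}.$$
Here we used $qMW\ge1$ and $k_0\le d$.

Let $\tilde x_j=\Pi_X(x_1-\eta\sum_{j'<j}\hat g_{j'})$. The standard dual averaging inequality [24] is
$$\sum_j\langle\hat g_j,\tilde x_j-u^\star\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_j\|\hat g_j\|^2 .$$
As in [1], we compare the two sequences using $\|x_j-\tilde x_j\|\le\eta\|\hat g_{j-1}\|$. This gives
$$\mathbb E\sum_j\langle g_j,x_j-u^\star\rangle\le\frac{R^2}{2\eta}+\frac{3\eta}2\left(\mathbb E\sum_j\|g_j\|^2+\frac{3T\sigma^2}{WBk_0}\right).\tag{3}$$
By convexity and $\sum_tM_t\ge MT$, the expected running loss is at most
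$$\frac{WR^2}{2\eta T}+\frac{3\eta}2\left(4G^2+\frac{3\sigma^2}{Bk_0}\right).$$
Since $Bk_0=\Omega\big(b/(L^5(1+\rho d))\big)$, optimizing $\eta$ proves (2) for the ideal process.

In the smooth case, $\Phi_j$ is $2H$-smooth. Hence
$$\delta_j:=\langle g_j,x_j-u^\star\rangle-\Phi_j(x_j)+\Phi_j(u^\star)$$
satisfies $\|g_j\|^2\le2\|\nabla\Phi_j(u^\star)\|^2+8H\delta_j$. Subtract $\mathbb E\sum_j\delta_j$ from both sides of (3). For $\eta\le1/(12H)$, the terms in $\delta_j$ on the right can be dropped. Optimizing $\eta$ in this range gives the second bound.

*Failures.* By Theorem 1, the actual and ideal processes coincide unless one of the following events occurs in some copy of the ideal process. We use the Chernoff bound $\Pr(\nu\ge a)\le2^{-a}$, valid for binomial $\nu$ and $a\ge6\,\mathbb E\nu$.

- *There are more than $k$ items.* The mean is at most $2k_0$, so the probability is at most $2^{-L}$.
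- *There are more than $c$ orphans.* At most $24LC$ agents leave during two blocks, and each accounts for at most $W$ pairs. The mean is at most $24L\rho k_0\le48L$, so the probability is at most $2^{-L}$.
- *Two of at most $k$ labels coincide.* The probability is at most $k^22^{-L}$.
- *The sum overflows.* The mean of $\sum_p\|v_p\|_\infty$ is at most $2k_0(d+1)$. By Markov's inequality, the probability is at most $8d^22^{-L}$.

There are at most $bT$ copies. For large $c_0$, the total failure probability is therefore at most $1/(bT)$. A failure changes the running loss by at most $\sigma R$, so its contribution is absorbed in (2). ∎

Neither the message size nor the bound (2) depends on $M$. Up to logarithms, a single vector per message already recovers the guarantee $R\sigma\sqrt{\tau/T}$ of [1]. Further bandwidth reduces the effect of heterogeneity, at a rate set by the turnover.

## V. Lower Bounds

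In this section, agents may have identities, unlimited memory and complete knowledge of their own costs. Randomized algorithms may use shared random bits. We assume $\tau\ge3$.

### A. Relay networks

Cut time into periods of $\Delta=\tau-2$ rounds. A *relay network* has three kinds of agents.

- There are $M$ *permanent agents* with zero cost. Everybody receives their messages.
- A cohort of *visitors* is active for exactly one period. Each visitor's last message is received by one or more relays. Its earlier messages are received only by itself.
- The *relays* have zero cost and are active only in the round after the period. The permanent agents receive their messages.

Assumption 1 holds, because information reaches the permanent agents within $\Delta+1$ rounds and everyone else one round later.

During a period, the behavior of the permanent agents depends only on earlier cohorts. Consequently, a relay's message depends on its cohort only through the visitors that it hears. In particular, it does not depend on which other relays are present.

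**Theorem 3.** *Let $L\ge2\log_2(2M)$. Any deterministic protocol that eventually computes the sum in the second part of Theorem 1, on all networks satisfying Assumptions 1 and 2, has $b\ge(C-6)Ld/4$.*

*Proof.* Assume $C>6$ and put $m=\lfloor(C-1)/2\rfloor$. Consider an $m\times m$ array of potential visitors with distinct labels and vectors $v_{rs}$. There is one potential relay for each row and each column, hearing the visitors on that line. The permanent agents hold zero vectors.

The instance $(r,s)$ has a single cohort, consisting of row $r$ and column $s$, together with their two relays. It has $2m+1\le C$ departures. The required output is
$$(\text{sum of row }r)+(\text{sum of column }s)-v_{rs}.$$
Thus the $2m$ potential relay messages and the $2m$ line sums determine the whole array. Counting gives $2m(b+Ld)\ge m^2Ld$, which implies the claim. ∎

### B. Approximation and running loss

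In this array, the doubly counted visitor is only a small part of the cohort. To obtain a nearly sharp bound for approximate algorithms, we use an array of higher dimension and activate half of the relays.

Fix $h\ge1$, put $K=2^{h^2}$, and suppose $C\ge6K$. The potential visitors have $K$ types $y\in[2^h]^h$, with $N=\lfloor C/(6K)\rfloor$ visitors of each type. The potential relay $(i,r)\in[h]\times[2^h]$ hears all visitors with $y_i=r$.

Draw independent uniform signs $a=(a_{i,r})$. Relay $(i,r)$ is present if $a_{i,r}=1$. Type $y$ is present if at least one of its relays is, and we denote the indicator of this event by $e_y$. Put
$$\chi_y=-\prod_{i=1}^h(-a_{i,y_i}).$$
The $\chi_y$ are centered and orthonormal. Moreover,
$$\mathbb E[\chi_ye_{y'}]=2^{-h}\,\mathbf 1\{y=y'\}.\tag{4}$$
For $y=y'$, this holds because $\chi_y=-1$ on the event $e_y=0$, which has probability $2^{-h}$. For $y\neq y'$, the product $\chi_y$ contains a sign on which $e_{y'}$ does not depend.

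Each visitor of type $y$ has the cost
$$x\mapsto\sigma\sqrt{\frac M{NKd}}\,\langle\xi_y,x\rangle,\qquad\xi_y\in\{\pm1\}^d .$$
The local bound in Assumption 3 then holds. Assumption 2 also holds when this construction is repeated in every period, since $\tau\le3\Delta$, $NK\le C/6$ and $h2^h\le K\le C/6$. The total gradient during the period is
$$\frac{M\lambda}{K\sqrt d}\sum_ye_y\xi_y,\qquad\text{where}\quad\lambda^2=\frac{\sigma^2NK}M\in\Big[\frac{\sigma^2\rho}{12},\frac{\sigma^2\rho}6\Big].\tag{5}$$

Fix the algorithm's random bits and the earlier history. Let $\mathbf m$ list the messages that all potential relays would send if present. It has $\ell=h2^hb$ bits and is a function of $\xi=(\xi_y)$ alone. Let $\mathbb E_0$ denote expectation when $\xi$ is uniform and independent of $a$.

**Lemma 1.** *Let $U=\sum_y\chi_y\xi_y$ and $\hat\xi_y=\mathbb E_0[\xi_y\mid\mathbf m]$. Then*
$$\mathbb E_0\big\|\mathbb E_0[U\mid a,\mathbf m]\big\|^2=\sum_y\mathbb E_0\|\hat\xi_y\|^2\le2\ell .$$

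*Proof.* The pair $(\xi,\mathbf m)$ is independent of $a$. The conditional mean of $U$ is thus $\sum_y\chi_y\hat\xi_y$, and orthonormality gives the equality.

Pinsker's inequality gives $\mathbb E_0\hat\xi_{yj}^2\le2I(\xi_{yj};\mathbf m)$. Since the $\xi_{yj}$ are independent, these mutual informations sum to at most $I(\xi;\mathbf m)\le\ell$. ∎

**Theorem 4.** *Let $X$ be a Euclidean ball of diameter $R$, and let $b\ge d$ and $0<G\le\sigma\sqrt\rho$. Set*
$$h=\Big\lceil\sqrt{\log_2(2\sigma^2\rho/G^2)}\Big\rceil,\qquad K=2^{h^2},$$
*and suppose that $C\ge6K$ and $T\ge\tau(Kd)^4$. For every randomized algorithm with $b$-bit messages, there are a network and linear costs satisfying Assumptions 1–3 such that, with a permanent reference agent,*
$$\mathbb E\,\mathrm{Loss}(T)=\Omega\left(R\sqrt{\frac\tau T}\left(G+4^{-h}\sigma\sqrt{\frac{\rho d}b}\right)\right).$$

*Proof.* Center $X$ at the origin. The number of periods $n=\lceil T/\Delta\rceil$ satisfies $(Kd)^4\le n\le6T/\tau$. It suffices to prove the bound for each of the two terms separately.

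*Step 1: the first term.* We use the usual blocking argument for delays [25]. Let all visitors and relays be present. Give every visitor of a cohort the same gradient $\pm\frac{GM}{4NK}\,v$, where $v$ is a fixed unit vector and the sign is drawn independently for each period. Since $NK\ge C/12$ and $G^2\le\sigma^2\rho$, Assumption 3 holds.

A permanent agent's predictions are independent of the current sign, so its expected cumulative cost is zero. By Khintchine's inequality, the best fixed point has expected cumulative cost $-\Omega(GMR\sqrt{\tau T})$. This gives the first term.

If $b>Kd$, the first term dominates the second. We assume $b\le Kd$ from now on.

*Step 2: a hidden bias.* Draw $\theta$ uniformly from $\{\pm1\}^d$ and set
$$\varepsilon^2=\frac d{96\,n\ell}.$$
Given $\theta$, generate the cohorts independently. In each, first draw $a$. Then draw independent signs $\xi_{yj}$ with means $\varepsilon\chi_y\theta_j$. By (4) and (5), the expected total gradient given $\theta$ is
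$$M\lambda\varepsilon2^{-h}\,\theta/\sqrt d.\tag{6}$$

Reveal the algorithm's random bits and, after each period, the pair $(a,\mathbf m)$. This transcript determines the predictions of the permanent agents. Let $P_\theta$ be its law, and let $\theta^j$ be $\theta$ with coordinate $j$ reversed.

*Step 3: the information in one period.* Relative to the law defining $\mathbb E_0$, the pair $(a,\xi)$ has density
$$\Lambda_\theta=\prod_{y,j}(1+\varepsilon\chi_y\theta_j\xi_{yj}).$$
Put $\zeta=\varepsilon Kd$. The bounds $n\ge(Kd)^4$ and $\ell\ge d$ give $\zeta\le1/2$ and $d\zeta^4\le\varepsilon^2\ell$. Expanding the product,
$$\Lambda_\theta\ge\tfrac12,\qquad\big|\Lambda_\theta-1-\varepsilon\langle\theta,U\rangle\big|\le e^\zeta-1-\zeta\le\zeta^2 .$$

Fix the earlier transcript and put $\hat U=\mathbb E_0[U\mid a,\mathbf m]$. The density of $(a,\mathbf m)$ is $\mathbb E_0[\Lambda_\theta\mid a,\mathbf m]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the divergence between its laws under $\theta$ and $\theta^j$ is at most
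$$2\,\mathbb E_0\big(2\varepsilon|\hat U_j|+2\zeta^2\big)^2\le16\varepsilon^2\,\mathbb E_0\hat U_j^2+16\zeta^4 .$$
By Lemma 1, the sum over $j$ is at most $48\varepsilon^2\ell$. This holds for every earlier transcript, so the chain rule gives
$$\frac1d\sum_j\mathrm{KL}(P_\theta\,\|\,P_{\theta^j})\le\frac{48\,n\varepsilon^2\ell}d=\frac12 .$$

*Step 4: from information to loss.* By Pinsker's and Jensen's inequalities, the total variation distance between $P_\theta$ and $P_{\theta^j}$ is at most $1/2$ on average over $j$. Pairing $\theta$ with $\theta^j$ shows that every prediction $x$ of a permanent agent satisfies
$$\frac1d\sum_j\Pr(\theta_jx_j\ge0)\ge\frac14 .$$

Let $u_\theta=-R\theta/(2\sqrt d)$. For $x\in X$,
$$\Big\langle\frac\theta{\sqrt d},\,x-u_\theta\Big\rangle\ge\frac{\|x-u_\theta\|^2}R\ge\frac R{4d}\,\#\{j:\theta_jx_j\ge0\}.$$
Given $\theta$, a prediction is independent of the current cohort. By (6), the cumulative excess cost $Q=\sum_tM_t[F_t(x_{i_t,t})-F_t(u_\theta)]$ therefore satisfies
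$$\mathbb E\,Q\ge TM\lambda R\,\varepsilon2^{-h}/16 .$$
By (5), we also have $|Q|\le TM\lambda R$.

*Step 5: the global Lipschitz bound.* For each cohort, let
$$J=\frac1{K^2d}\Big\|\sum_ye_y\xi_y\Big\|^2\in[0,1].$$
Given $\theta$, these variables are independent, with means at most $1/K+\varepsilon^2\le2/K$. By Hoeffding's inequality, their average exceeds $4/K$ with probability at most
$$e^{-8n/K^2}\le e^{-8\sqrt n}\le\frac1{320\,n}\le\frac{\varepsilon2^{-h}}{32}.$$
The last inequality uses $\ell\le K^2d$, $2^h\le K$ and $K^2\le\sqrt n$.

Outside this event, $\frac1T\sum_t\Gamma_t^2\le8\lambda^2/K\le G^2$, so Assumption 3 holds. The exceptional event accounts for at most half of the lower bound on $\mathbb E\,Q$. Hence some admissible instance has expected running loss at least $\lambda R\,\varepsilon2^{-h}/64$. Substituting $\lambda$ and $\varepsilon$, and using $h8^h\le16^h$, gives the second term. ∎

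The factor $4^h$ is subpolynomial in $\sigma^2\rho/G^2$. Up to a factor of the same kind, the condition $C\ge6K$ says that $M\ge\sigma^2/G^2$. For $\rho d\ge1$, Theorems 2 and 4 thus give the same powers of $\tau$, $T$, $\rho$, $d$ and $b$. As the costs are linear, Theorem 4 also applies to the smooth case of Theorem 2.

**Remark (average consensus).** The same construction limits averaging, with no condition on the horizon. Take a single cohort with uniform $\xi$, and ask a permanent agent to estimate the total gradient divided by $M$. For $b\ge d$, let $h$ be the smallest integer with $Kd\ge4\ell$, and suppose $C\ge6K$. By Bessel's inequality, (4) and Lemma 1,
$$\mathbb E_0\Big\|\sum_ye_y(\xi_y-\hat\xi_y)\Big\|^2\ge4^{-h}\sum_y\mathbb E_0\|\xi_y-\hat\xi_y\|^2\ge4^{-h}Kd/2 .$$
However long the agents communicate afterwards, the mean squared error remains at least
$$\frac{\sigma^2\rho}{24\cdot4^hK}=\frac{\sigma^2\rho d}b\;2^{-O(\sqrt{\log(2b/d)})}.$$

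## VI. Conclusion

Up to logarithmic factors, summing vectors in an open network takes one bit per participant and one vector per departure, and the second cost is unavoidable. Combined with sampling, this gives a dual averaging method whose messages do not grow with the population. Its dependence on bandwidth and turnover is nearly optimal.

The bounds do not match everywhere. They leave logarithmic factors and the factor $4^h$, and Theorem 4 requires a polynomially long horizon. We do not claim optimality when $\rho d<1$ or $G>\sigma\sqrt\rho$. The lower bounds use the fact that senders do not know their recipients, and the power of $\rho$ in Theorem 4 relies on the quadratic-mean form of Assumption 3. Finally, CODA needs estimates of $M$, $\tau$ and $\rho$; removing this requirement is open.
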